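\documentclass[paper=A4,fontsize=12pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\dom}{dom}

\begin{document}
\title{The Exact Duality between Tikhonov Well-Posedness and Differentiability on Asymmetrically Normed Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fischer and Ziebell derived the well-posedness of a minimisation problem on an asymmetrically normed space from the right differentiability of a convex conjugate, assuming that a convergent minimising sequence exists, and obtained a converse for convex functions.
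We prove an equivalence for arbitrary proper functions.
The sequence is never needed for convex functions, and it can be dispensed with for all functions exactly when the dual cone has an interior point.
We also determine the spaces in which the right Fréchet derivative is automatically a point of the space: apart from incompleteness, the only obstruction is a $c_0$-basis that tends to zero in the asymmetric norm.
Finally, we strengthen their result on cumulant-generating functions from Gâteaux to Fréchet differentiability.
\end{abstract}

\section{Introduction}
A minimisation problem is Tikhonov well-posed when it has a solution to which all minimising sequences converge.
For a proper lower semicontinuous function $f$ on a Banach space and a continuous linear functional $\phi$, a theorem going back to Asplund and Rockafellar \cite{AR69} states that
\begin{equation}
\label{eq:Duality}
f^* \text{ is Fréchet differentiable at } \phi
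\quad\iff\quad
f-\phi \text{ is coercive and well-posed.}
\end{equation}
See also \cite[Theorem 3.9.1]{Zal02}, \cite{Las09} and \cite[Lemma 1]{VZ12}.

Fischer and Ziebell \cite[Theorems 3.1 and 4.1]{FZ25} carried this duality to asymmetrically normed spaces $X$, where $f^*$ is defined on a cone and derivatives are one-sided.
Their result is weaker than \eqref{eq:Duality} in three respects.
The implication from right to left requires $f$ to be convex.
The other implication assumes that the derivative is a point $x\in X$, and it further assumes that some minimising sequence converges to $x$.
The last hypothesis is discussed in \cite[Remarks 3.2 and 4.2]{FZ25}, where the alternative considered is a two-sided differentiability that leads back to normed spaces.
The convex case reappears in \cite{Zie25} and asymmetric weak topologies are developed in \cite{Zie26}, but we know of no work that lifts these restrictions.

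We settle all three in the Fréchet case.
Theorem \ref{thm:Frechet} characterises differentiability for every proper function and shows that the sequence exists automatically if $f$ is convex or the dual cone is solid.
In \emph{every} space whose dual cone is not solid, Theorem \ref{thm:Counter} gives a lower semicontinuous function without a minimiser whose conjugate vanishes near the origin.
Theorem \ref{thm:Derivative} characterises the spaces in which the derivative always lies in $X$.
Together, these results identify the spaces on which \eqref{eq:Duality} holds for all lower semicontinuous functions, and those on which it holds for all convex ones (Corollary \ref{cor:Frechet}).
The Gâteaux case is treated in Section \ref{sec:Gateaux}.

Some of our tools have classical origins.
Describing the derivative of a conjugate by approximate minimisers is standard in the symmetric setting, see \cite{AR69,HLV11}.
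Interior points of dual cones are known to be tied to bounded bases and denting points \cite{Jam70,GM24}.
The space $c_0$ enters through a theorem of Bessaga and Pe\l czy\'nski \cite{BP58}.

\section{Preliminaries}
\subsection{Asymmetrically Normed Spaces and Their Dual Cones}
Our terminology is that of \cite{Cob13,FZ25}.
Throughout, $X$ is a real vector space with an \textbf{asymmetric norm}, i.e.\ a sublinear function $p:X\to[0,\infty)$ such that $p(y)=p(-y)=0$ only for $y=0$.
We put
\[
q(y)=p(-y),\qquad \|y\|_s=\max\{p(y),q(y)\},
\]
and write $\bar X=(X,q)$ and $X_s=(X,\|\cdot\|_s)$.
A net $(y_\alpha)$ converges to $x$ \textbf{in $X$} if $p(y_\alpha-x)\to0$ and \textbf{in $\bar X$} if $q(y_\alpha-x)\to0$.
The \textbf{dual cone} $K=\bar X^*$ and its unit ball $B$ are given by
\[
B=\{\psi:X\to\R \text{ linear}:\psi\le q\},\qquad K=\bigcup_{n\in\N}nB .
\]
The set $B$ is convex and weak* compact in the Banach space $X_s^*$, and the Hahn--Banach theorem gives
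\begin{equation}
\label{eq:Norming}
q(y)=\max_{\psi\in B}\psi(y),\qquad \|y\|_s=\max_{\psi\in B}|\psi(y)| .
\end{equation}
A net converges to $x$ \textbf{weakly in $\bar X$} if $\limsup\psi(y_\alpha)\le\psi(x)$ for all $\psi\in K$, and \textbf{weakly in $X$} if $\liminf\psi(y_\alpha)\ge\psi(x)$ for all $\psi\in K$.
By the next lemma, the two together amount to weak convergence in $X_s$.

\begin{lemma}
\label{lem:Dual}
We have $X_s^*=K-K$.
Moreover, for $y\in X$ and non-empty convex $D\subseteq X$,
\begin{equation}
\label{eq:Distance}
\inf_{z\in D}q(y-z)=\max_{\psi\in B}\Big[\psi(y)-\sup_{z\in D}\psi(z)\Big].
\end{equation}
\end{lemma}
\begin{proof}
The convex hull of $B\cup(-B)$ is weak* compact and has support function $\|\cdot\|_s$, so it is the unit ball of $X_s^*$.
For \eqref{eq:Distance}, note that $\psi(y-z)$ is affine in each of $\psi$ and $z$ and continuous in $\psi$ on the compact convex set $B$.
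By the minimax theorem \cite{Fan53}, the infimum over $D$ and the maximum over $B$ may therefore be interchanged.
\end{proof}

\begin{definition}
The dual cone $K$ is \textbf{solid} if it has an interior point in $X_s^*$.
\end{definition}
This is the case if $p$ is a norm or $X$ is finite-dimensional.
Further examples are given in Section \ref{sec:Examples}.

\begin{lemma}
\label{lem:Solid}
$K$ is solid if and only if there are $\theta\in K$ and $C>0$ with
\begin{equation}
\label{eq:Solid}
\|y\|_s\le Cq(y)-\theta(y)\qquad\text{for all }y\in X .
\end{equation}
\end{lemma}
\begin{proof}
Inequality \eqref{eq:Solid} says that $CB$ contains the closed ball in $X_s^*$ with centre $\theta$ and radius $1$, so it implies solidity.
If $K$ is solid, one of the closed sets $nB$ has an interior point by Baire's theorem, and a multiple of it contains such a ball.
\end{proof}

\subsection{Conjugates and Well-Posedness}
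Let $f:X\to(-\infty,\infty]$ be \textbf{proper}, i.e.\ finite somewhere.
Its \textbf{conjugate} and \textbf{biconjugate} are
\[
f^*(\psi)=\sup_{y\in X}[\psi(y)-f(y)]\quad(\psi\in K),\qquad
f^{**}(y)=\sup_{\psi\in K}[\psi(y)-f^*(\psi)]\quad(y\in X).
\]
If $f^*$ is finite somewhere, then $f^{**}$ is proper, convex and weakly lower semicontinuous.
It has the same conjugate as $f$, because $\psi-f^*(\psi)\le f^{**}\le f$ for all $\psi\in K$.

Semicontinuity refers to $X$ unless $X_s$ is named.
Lower semicontinuity at a point in $X$ implies the same property in $X_s$, and likewise for the weak and the sequential weak versions.
If $\phi\in K$ and $x$ minimises $f-\phi$, then $f\ge f(x)+\phi(\cdot-x)$, so $f$ has all of these properties at $x$.

Given $f$ and $\phi\in K$, we always write $g=f-\phi$ and $m=\inf g(X)=-f^*(\phi)$.
A sequence or net is \textbf{minimising} if $g$ tends to $m$ along it.
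If $m$ is finite, we set $h=g-m$ and, for $\epsilon>0$ and $\psi\in K$,
\[
S_\epsilon=\{y\in X:h(y)\le\epsilon\},\qquad \sigma_\epsilon(\psi)=\sup_{y\in S_\epsilon}\psi(y).
\]

\begin{definition}
The function $g$ is \textbf{(weakly) well-posed at $x$} if $g(x)=m$ and every minimising sequence converges (weakly) to $x$ in $\bar X$.
It is \textbf{coercive} if $g-\tau q$ is bounded below for some $\tau>0$.
It is \textbf{weakly coercive} if for each $\psi\in K$ there is a $\tau>0$ such that $g-\tau\psi$ is bounded below.
\end{definition}
Well-posedness and weak well-posedness are the statements (ii) in \cite[Theorems 3.1 and 4.1]{FZ25}.
Coercivity implies weak coercivity, which implies that $m$ is finite.

\begin{lemma}
\label{lem:Convex}
If $g$ is convex and (weakly) well-posed at $x$, then $g$ is (weakly) coercive.
\end{lemma}
\begin{proof}
Let $r=q$ in the strong case and let $r\in K$ be arbitrary in the weak case.
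There is a $\delta>0$ with $r(z-x)<1$ for all $z\in S_\delta$.
If $s=r(y-x)\ge1$, then $z=x+(y-x)/s$ is not in $S_\delta$, whence $\delta<h(z)\le h(y)/s$.
Thus $h(y)\ge\delta\,(r(y-x)-1)\ge\delta\,(r(y)-r(x)-1)$ for every $y\in X$.
\end{proof}

\subsection{Right Derivatives and Minimising Nets}
A map $L:K\to\R$ is \textbf{linear} if it is additive and positively homogeneous.
Such a map is continuous on the normed cone $K$ precisely when $\sup_B|L|<\infty$.
We identify $x\in X$ with the map $\psi\mapsto\psi(x)$.
The definitions of \cite{FZ25} may then be phrased as follows.

\begin{definition}
The conjugate $f^*$ is \textbf{right Gâteaux differentiable} at $\phi$ if $f^*(\phi)$ is finite and the quotients
\[
\Delta_t(\psi)=\frac{f^*(\phi+t\psi)-f^*(\phi)}{t}
\]
converge pointwise on $K$, as $t\searrow0$, to a continuous linear map $Df^*(\phi)$.
It is \textbf{right Fréchet differentiable} at $\phi$ if, in addition, the convergence is uniform on $B$.
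\end{definition}

\begin{lemma}
\label{lem:Sigma}
Let $L:K\to\R$ be linear and continuous.
\begin{enumerate}[(a)]
\item $L$ is the right Gâteaux derivative of $f^*$ at $\phi$ if and only if $g$ is weakly coercive and $\sigma_\epsilon\searrow L$ pointwise as $\epsilon\searrow0$.
\item $L$ is the right Fréchet derivative of $f^*$ at $\phi$ if and only if $g$ is coercive and $\sigma_\epsilon\searrow L$ uniformly on $B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each of the four conditions makes $m$ finite, and then $\Delta_t(\psi)=\sup_y[\psi(y)-h(y)/t]$.
Treating $y\in S_\epsilon$ and $y\notin S_\epsilon$ separately, we find for $0<t<\tau$ that
\begin{equation}
\label{eq:Sandwich}
\sigma_\epsilon(\psi)-\frac\epsilon t
\le\Delta_t(\psi)\le
\max\Big\{\sigma_\epsilon(\psi),\ \Delta_\tau(\psi)-\epsilon\Big(\frac1t-\frac1\tau\Big)\Big\}.
\end{equation}
Let $\sigma_0=\inf_{\epsilon>0}\sigma_\epsilon$.
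The left inequality gives $\sigma_0\le\Delta_t$.
The right one then gives $\Delta_t(\psi)\to\sigma_0(\psi)$, provided that $\Delta_\tau(\psi)<\infty$ for some $\tau$.
This proviso, for all $\psi$, is weak coercivity, and it is implied by right Gâteaux differentiability.
This proves (a).

By \eqref{eq:Norming}, $g$ is coercive if and only if some $\Delta_\tau$ is bounded above on $B$.
If $\Delta_t\to L$ uniformly on $B$, then $g$ is therefore coercive, and $L=\sigma_0\le\sigma_{t^2}\le\Delta_t+t$ gives the uniform convergence of $\sigma_\epsilon$.
Conversely, assume the second condition in (b) and fix $\epsilon$.
For suitable $\tau$, the second entry of the maximum in \eqref{eq:Sandwich} tends to $-\infty$ uniformly on $B$ as $t\searrow0$, while $\sigma_\epsilon\ge L$ is bounded below there.
Hence $L\le\Delta_t\le\sigma_\epsilon$ on $B$ for small $t$, and (b) follows.
\end{proof}

A right derivative appears to bound minimising sequences only from above.
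The following lemma extracts bounds from below out of its additivity, and so takes over the role of left differentiability.

\begin{lemma}
\label{lem:Net}
Let $L$ be the right Gâteaux derivative of $f^*$ at $\phi$.
Then every minimising sequence satisfies $\limsup\psi(y_n)\le L(\psi)$ for all $\psi\in K$, and there is a minimising net with $\psi(y_\alpha)\to L(\psi)$ for all $\psi\in K$.
If $K$ is solid, this net can be chosen to be a sequence.
\end{lemma}
\begin{proof}
The first claim follows from $\sigma_\epsilon\searrow L$.
For the same reason, each $\theta\in K$ admits a minimising sequence with $\theta(y_n)\to L(\theta)$.
If both $\psi$ and $\theta-\psi$ lie in $K$, this sequence satisfies
\[
\liminf\psi(y_n)=L(\theta)-\limsup\,(\theta-\psi)(y_n)\ge L(\theta)-L(\theta-\psi)=L(\psi),
\]
so that $\psi(y_n)\to L(\psi)$.
Given a finite set $F\subseteq K$ and $n\in\N$, the choice $\theta=\sum_{\psi\in F}\psi$ thus yields a point $y_{F,n}\in S_{1/n}$ with $|\psi(y_{F,n})-L(\psi)|\le1/n$ for all $\psi\in F$.
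These points form the required net.
If $K$ is solid, take an interior point $\theta$ instead.
For every $\psi\in K$ we then have $\theta-t\psi\in K$ for some $t>0$, so a single sequence serves all $\psi$.
\end{proof}

\section{The Fréchet Case}
We begin with an equivalence for arbitrary proper functions.
Recall that a function is \textbf{quasiconvex} if its sublevel sets are convex.

\begin{theorem}
\label{thm:Frechet}
For a proper function $f$ on $X$, a point $x\in X$ and $\phi\in K$, let $g=f-\phi$ and consider these statements:
\begin{enumerate}[(i)]
\item $x$ is the right Fréchet derivative of $f^*$ at $\phi$.
\item $g$ is coercive, every minimising sequence converges to $x$ in $\bar X$, and some minimising net converges to $x$ weakly in $X_s$.
\item $g$ is coercive and well-posed at $x$.
\end{enumerate}
Then $(iii)\implies(i)\iff(ii)$.
Moreover, whenever (i) holds, we have the following.
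\begin{enumerate}[(a)]
\item Statement (iii) holds if and only if $f$ is weakly lower semicontinuous at $x$ in $X_s$.
\item If $g$ is quasiconvex or $K$ is solid, then some minimising sequence converges to $x$ in $X_s$, and (iii) holds if and only if $f$ is lower semicontinuous at $x$ in $X_s$.
\end{enumerate}
\end{theorem}

\begin{remark}
This contains the duality in \cite[Theorem 3.1]{FZ25}.
The minimising sequence assumed there converges in $X$, hence in $X_s$ by (ii), and lower semicontinuity gives $g(x)=m$.
The converse for convex $f$ follows from Lemma \ref{lem:Convex}.
By (b), the sequence need not be assumed for convex $f$ on any space.
Without convexity, coercivity cannot be left out of (iii), as $\min\{|y|,1\}$ on $\R$ shows.
\end{remark}

\begin{proof}
Each of the three statements makes $m$ finite.
By \eqref{eq:Norming},
\begin{equation}
\label{eq:Radius}
\sup_{y\in S_\epsilon}q(y-x)=\sup_{\psi\in B}[\sigma_\epsilon(\psi)-\psi(x)] .
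\end{equation}
The left side tends to $0$ with $\epsilon$ precisely when all minimising sequences converge to $x$ in $\bar X$.

$(i)\implies(ii)$:
The first two assertions follow from Lemma \ref{lem:Sigma}(b) and \eqref{eq:Radius}.
The third follows from Lemma \ref{lem:Net} and $X_s^*=K-K$.

$(ii)\implies(i)$:
The net is eventually in each $S_\epsilon$, so $\sigma_\epsilon(\psi)\ge\psi(x)$ for all $\psi\in K$.
Together with \eqref{eq:Radius} this shows that $\sigma_\epsilon\searrow x$ uniformly on $B$, and Lemma \ref{lem:Sigma}(b) applies.

$(iii)\implies(ii)$:
Take the constant net $x$.

Now assume (i) and (ii).
Then (iii) is equivalent to $g(x)=m$, which implies both semicontinuity properties.
If $f$ is weakly lower semicontinuous at $x$ in $X_s$, so is $g$, and the net in (ii) gives $g(x)\le m$.
This proves (a).

If $g$ is quasiconvex, $x$ lies in the weak closure of each of the convex sets $S_{1/n}$ in $X_s$, and hence in their norm closures.
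If $K$ is solid, let $\theta$ and $C$ be as in \eqref{eq:Solid} and let $(y_n)$ be the sequence from Lemma \ref{lem:Net}.
Then
\[
\|y_n-x\|_s\le Cq(y_n-x)-\theta(y_n-x)\to0 .
\]
In both cases a minimising sequence converges to $x$ in $X_s$.
Since $\phi$ is continuous on $X_s$, lower semicontinuity of $f$ at $x$ in $X_s$ yields $g(x)\le m$.
\end{proof}

Solidity is the exact condition in (b).
Without it, even an affine conjugate does not force a minimiser to exist.

\begin{theorem}
\label{thm:Counter}
Suppose that $K$ is not solid, and let $x\in X$ and $\phi\in K$.
Then there is a function $f:X\to\R$ such that
\begin{enumerate}[(i)]
\item $f$ is Lipschitz on $X_s$ and sequentially weakly lower semicontinuous on $X$, in particular lower semicontinuous on $X$,
\item $f^*(\phi+\psi)=\psi(x)$ for all $\psi\in B$, so $x$ is the right Fréchet derivative of $f^*$ at $\phi$,
\item $f-\phi$ does not attain its infimum.
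\end{enumerate}
Consequently, the minimising sequence can be deleted from statement (i) of \cite[Theorem 3.1]{FZ25}, for all $f$, if and only if $K$ is solid.
\end{theorem}

\begin{proof}
It suffices to treat $x=0$ and $\phi=0$, since $f(\cdot-x)+\phi$ then settles the general case.

Let $n\in\N$ and $\psi\in B$.
By Lemma \ref{lem:Solid}, inequality \eqref{eq:Solid} fails for $\theta=n^2\psi$ and $C=2n^2$.
After scaling, we obtain a point $a$ with $\|a\|_s=n$ and
\[
q(a)+[q(a)-\psi(a)]<\frac1n .
\]
Both summands are non-negative, so $q(a)<1/n$, $p(a)=n$ and $\psi(a)>-1/n$.
The last inequality is a weak* open condition on $\psi$.
As $B$ is compact, there is a \emph{finite} set $A_n\subseteq X$ such that
\begin{equation}
\label{eq:An}
p=n \text{ and } q<\frac1n \text{ on } A_n,
\qquad
\max_{a\in A_n}\psi(a)>-\frac1n \text{ for all }\psi\in B .
\end{equation}
Define
\[
f(y)=\inf_{n\in\N}\,\min_{a\in A_n}\Big[\frac1n+q(y-a)\Big].
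\]
This function is $1$-Lipschitz on $X_s$, and $f\le1/n$ on $A_n$.
Also $f\ge q$, because $q(y)\le q(y-a)+q(a)$.
Hence $\inf f(X)=0$ and $-2/n\le f^*\le0$ on $B$ for every $n$, which proves (ii).

Suppose that $\|y\|_s\le R$.
Then $f(y)\le R+2$, whereas $q(y-a)=p(a-y)\ge n-R$ for $a\in A_n$.
On this ball, $f$ is therefore the minimum of the finitely many terms with $n\le2R+2$.
In particular $f>0$ everywhere, which proves (iii).

For (i), let $y_k\to y$ weakly in $X$ with $f(y_k)\le c$ for all $k$.
We must show that $f(y)\le c$.
For $\psi\in K$, the sequence $(\psi(y_k))$ is bounded above since $q(y_k)\le c$, and bounded below by weak convergence.
By Lemma \ref{lem:Dual} and the uniform boundedness principle, $y$ and all $y_k$ lie in a ball of $X_s$.
There $f$ is a finite minimum of functions $1/n+q(\cdot-a)$, each of which is weakly lower semicontinuous on $X$ by \eqref{eq:Norming}.
Thus $f(y)\le c$.

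The final assertion follows by combining this example with Theorem \ref{thm:Frechet}(b).
\end{proof}

So far the derivative was assumed to be a point of $X$.
On Banach spaces this is automatic, but in the asymmetric setting completeness is not enough.

\begin{theorem}
\label{thm:Derivative}
The following properties of $X$ are equivalent:
\begin{enumerate}[(i)]
\item Whenever $f$ is proper and $f^*$ is right Fréchet differentiable at $\phi\in K$, we have $Df^*(\phi)\in X$.
\item Every series $\sum_n u_n$ with $\sum_np(u_n)<\infty$ and $\sup_Nq(u_1+\dots+u_N)<\infty$ converges in $X_s$.
\item $X_s$ is complete, and no sequence $(v_j)$ that is equivalent in $X_s$ to the unit vector basis of $c_0$ satisfies $p(v_j)\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}
If $p$ is a norm, (iii) is just completeness.
It also holds whenever $X_s$ is a Banach space without a copy of $c_0$, however asymmetric $p$ may be.
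Condition (ii) is a bounded variant of Smyth completeness, for which see \cite{Cob20}.
\end{remark}

\begin{proof}
$(i)\implies(ii)$:
Put $y_n=\sum_{k<n}u_k$ and $r_n=\sum_{k\ge n}p(u_k)$.
For $\psi\in B$ we have $\psi(u_n)\ge-p(u_n)$, so $\psi(y_n)-r_n$ increases with $n$ and stays between $-r_1$ and $\sup_nq(y_n)$.
Hence $L(\psi)=\lim_n\psi(y_n)$ defines a continuous linear map on $K$, and $\psi(y_n)\le L(\psi)+r_n$ on $B$.
Let $\phi=0$ and, with $\inf\emptyset=\infty$,
\begin{equation}
\label{eq:SequenceFunction}
f(y)=\inf\{1/n:y_n=y\}.
\end{equation}
Then $m=0$ and $S_{1/n}=\{y_k:k\ge n\}$, so $L\le\sigma_{1/n}\le L+r_n$ on $B$.
Moreover, $f$ is coercive because $q$ is bounded on its domain.
By Lemma \ref{lem:Sigma}(b), $L$ is the right Fréchet derivative of $f^*$ at $0$, and so $L=x$ for some $x\in X$.
Now the weak* continuous functions $\psi\mapsto\psi(y_n)-r_n$ increase to the weak* continuous function $x$ on the compact set $B$.
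By Dini's theorem they converge uniformly, and \eqref{eq:Norming} gives $\|y_n-x\|_s\to0$.

$(ii)\implies(i)$:
Let $L=Df^*(\phi)$ and define
\[
e(y)=\sup_{\psi\in B}[\psi(y)-L(\psi)],\qquad d(y)=\sup_{\psi\in B}[L(\psi)-\psi(y)] .
\]
Both functions are finite, non-negative, convex and $1$-Lipschitz on $X_s$.
We have to find a common zero.

Given $\chi\in B$ and $\delta>0$, consider the convex set
\[
D(\chi,\delta)=\{z\in X: e(z)\le\delta,\ \chi(z)\ge L(\chi)-\delta\}.
\]
By Lemma \ref{lem:Sigma}(b), $e\le\delta$ on $S_\epsilon$ for small $\epsilon$.
Thus $D(\chi,\delta)$ contains a tail of the net from Lemma \ref{lem:Net}, and the supremum of any $\psi\in K$ over this set is at least $L(\psi)$.
From \eqref{eq:Distance} we conclude that
\begin{equation}
\label{eq:Step}
\inf_{z\in D(\chi,\delta)}q(y-z)\le e(y)\qquad\text{for all }y\in X .
\end{equation}
Start with $y_1=0$.
Given $y_n$, choose $\chi_n\in B$ with $L(\chi_n)-\chi_n(y_n)\ge d(y_n)-2^{-n}$.
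Then use \eqref{eq:Step} to choose $y_{n+1}\in D(\chi_n,2^{-n})$ such that $u_n=y_{n+1}-y_n$ satisfies $p(u_n)\le e(y_n)+2^{-n}$.
Since $e(y_{n+1})\le2^{-n}$, the sum $\sum_np(u_n)$ is finite and $q(y_n)\le e(y_n)+\sup_BL$ is bounded.
By (ii), $(y_n)$ converges in $X_s$ to some $x$, and $e(x)=0$.
Finally,
\[
d(y_n)\le\chi_n(u_n)+2^{1-n}\le\|u_n\|_s+2^{1-n}\to0 ,
\]
so $d(x)=0$ as well.

$(ii)\implies(iii)$:
Absolutely convergent series in $X_s$ satisfy the hypotheses of (ii), so $X_s$ is complete.
A sequence $(v_j)$ of the excluded kind would have a subsequence $(u_n)$ with $\sum_np(u_n)<\infty$.
The partial sums of $\sum_nu_n$ would be bounded but not convergent in $X_s$, contrary to (ii).

$(iii)\implies(ii)$:
For $\psi\in B$ we have $|\psi(u_n)|\le\psi(u_n)+2p(u_n)$, and therefore
\[
\sum_{n\le N}|\psi(u_n)|\le q(u_1+\dots+u_N)+2\sum_{n\le N}p(u_n).
\]
By Lemma \ref{lem:Dual}, $\sum_n|\chi(u_n)|<\infty$ for every $\chi\in X_s^*$, i.e.\ the series is weakly unconditionally Cauchy.
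Suppose that it diverges.
By completeness, there are successive finite intervals $I_j\subseteq\N$ such that the blocks $v_j=\sum_{n\in I_j}u_n$ satisfy $\inf_j\|v_j\|_s>0$.
The series $\sum_jv_j$ is again weakly unconditionally Cauchy.
By \cite{BP58}, if the terms of such a series in a Banach space are bounded away from zero, then a subsequence of them is equivalent to the unit vector basis of $c_0$.
As $p(v_j)\le\sum_{n\in I_j}p(u_n)\to0$, this contradicts (iii).
\end{proof}

We can now say exactly where the classical theorem survives.

\begin{corollary}
\label{cor:Frechet}
Consider the following property of a proper function $f$: for every $\phi\in K$, the conjugate $f^*$ is right Fréchet differentiable at $\phi$ if and only if $f-\phi$ is coercive and well-posed at some point.
\begin{enumerate}[(a)]
\item All proper convex lower semicontinuous functions have this property if and only if $X$ satisfies the conditions of Theorem \ref{thm:Derivative}.
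\item All proper lower semicontinuous functions have this property if and only if $X_s$ is complete and $K$ is solid.
\end{enumerate}
\end{corollary}
\begin{proof}
(a): Sufficiency follows from Theorems \ref{thm:Derivative} and \ref{thm:Frechet}.
For necessity, let $f$ be proper with $f^*$ right Fréchet differentiable at $\phi$.
The convex lower semicontinuous function $f^{**}$ has the same conjugate, so $f^{**}-\phi$ is coercive and well-posed at some $x\in X$.
Theorem \ref{thm:Frechet} gives $Df^*(\phi)=x$.

(b): Necessity follows from (a) and Theorem \ref{thm:Counter}.
Conversely, \eqref{eq:Solid} applied to $-v$ reads $\|v\|_s\le Cp(v)+\theta(v)$.
A sequence $(v_j)$ equivalent to the basis of $c_0$ is weakly null but not norm null in $X_s$, so it cannot satisfy $p(v_j)\to0$.
Hence Theorem \ref{thm:Derivative} places the derivative in $X$, and Theorem \ref{thm:Frechet} completes the proof.
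\end{proof}

\section{The Gâteaux Case}
\label{sec:Gateaux}
\begin{theorem}
\label{thm:Gateaux}
For a proper function $f$ on $X$, a point $x\in X$ and $\phi\in K$, let $g=f-\phi$ and consider these statements:
\begin{enumerate}[(i)]
\item $x$ is the right Gâteaux derivative of $f^*$ at $\phi$.
\item $g$ is weakly coercive, every minimising sequence converges to $x$ weakly in $\bar X$, and some minimising net converges to $x$ weakly in $X_s$.
\item $g$ is weakly coercive and weakly well-posed at $x$.
\end{enumerate}
Then $(iii)\implies(i)\iff(ii)$.
Moreover, whenever (i) holds, we have the following.
\begin{enumerate}[(a)]
\item Statement (iii) holds if and only if $f$ is weakly lower semicontinuous at $x$ in $X_s$.
\item If $g$ is quasiconvex or $K$ is solid, then some minimising sequence converges to $x$ weakly in $X_s$, and (iii) holds if and only if $f$ is sequentially weakly lower semicontinuous at $x$ in $X_s$.
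\end{enumerate}
\end{theorem}

\begin{remark}
Together with Lemma \ref{lem:Convex}, this contains the duality in \cite[Theorem 4.1]{FZ25}.
If weak lower semicontinuity is understood topologically there, the minimising sequence is superfluous on every space by (a).
If it is understood sequentially, the sequence is superfluous for all $f$ exactly when $K$ is solid, by (b) and Theorem \ref{thm:Counter}.
\end{remark}

\begin{proof}
$(i)\implies(ii)$:
Apply Lemmas \ref{lem:Sigma}(a) and \ref{lem:Net}.

$(ii)\implies(i)$:
The net gives $\sigma_\epsilon(\psi)\ge\psi(x)$ for all $\psi\in K$.
If $\inf_\epsilon\sigma_\epsilon(\psi)>c>\psi(x)$, there would be points $y_n\in S_{1/n}$ with $\psi(y_n)>c$, and these would not converge to $x$ weakly in $\bar X$.
Thus $\sigma_\epsilon\searrow x$ pointwise, and Lemma \ref{lem:Sigma}(a) applies.

The implication $(iii)\implies(ii)$, part (a) and the quasiconvex case of (b) are proved as in Theorem \ref{thm:Frechet}.
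If $K$ is solid, Lemma \ref{lem:Net} supplies the sequence, and sequential weak lower semicontinuity gives $g(x)\le m$.
\end{proof}

\begin{corollary}
The following are equivalent:
\begin{enumerate}[(i)]
\item For every proper sequentially weakly lower semicontinuous $f$ and every $\phi\in K$, the conjugate $f^*$ is right Gâteaux differentiable at $\phi$ if and only if $f-\phi$ is weakly coercive and weakly well-posed at some point.
\item $X_s$ is weakly sequentially complete and $K$ is solid.
\end{enumerate}
\end{corollary}
\begin{proof}
$(ii)\implies(i)$:
If $L$ is the right Gâteaux derivative at $\phi$, the sequence from Lemma \ref{lem:Net} is weakly Cauchy in $X_s$.
Its weak limit $x$ satisfies $L=x$.
Both directions of (i) now follow from Theorem \ref{thm:Gateaux}.

$(i)\implies(ii)$:
Solidity follows from Theorem \ref{thm:Counter}.
Let $(y_n)$ be weakly Cauchy in $X_s$.
It is bounded, so $L(\psi)=\lim_n\psi(y_n)$ is continuous and linear, and the function $f$ in \eqref{eq:SequenceFunction} is coercive.
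Since $\sigma_{1/n}(\psi)=\sup_{k\ge n}\psi(y_k)\searrow L(\psi)$, the map $L$ is the right Gâteaux derivative of $f^*$ at $0$.
Applying (i) and Theorem \ref{thm:Gateaux} to $f^{**}$ shows that $L\in X$, so $(y_n)$ converges weakly in $X_s$.
\end{proof}

If (i) is restricted to convex functions, the proof shows that weak sequential completeness is still necessary.
We do not know whether it is then sufficient.

\section{Examples}
\label{sec:Examples}
We first evaluate the conditions of Section 3 on Banach lattices.

\begin{example}
Let $E$ be a Banach lattice and put $p(y)=\|y^-\|$, so that $q(y)=\|y^+\|$.
Then $\|\cdot\|_s$ is equivalent to $\|\cdot\|$, and $K$ is the positive cone of $E^*$.

The cone $K$ is solid if and only if $E$ has an equivalent lattice norm that is additive on positive elements, i.e.\ $E$ is lattice isomorphic to an $L^1$-space.
Indeed, \eqref{eq:Solid} with $y=-u$ gives $\|u\|\le\theta(u)$ for $u\ge0$, so $\theta(|\cdot|)$ is such a norm.
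Conversely, for such a norm $\|\cdot\|_1$ the functional $\theta(y)=\|y^+\|_1-\|y^-\|_1$ is linear and positive, and $\|y\|_1=2\|y^+\|_1-\theta(y)$ yields \eqref{eq:Solid} after rescaling.

The conditions of Theorem \ref{thm:Derivative} hold if and only if $E$ contains no copy of $c_0$.
Sufficiency is clear from (iii).
Conversely, (ii) makes every norm bounded increasing sequence converge, which for Banach lattices is equivalent to the absence of $c_0$ \cite[Theorem 1.c.4]{LT79}.

Thus the duality of Corollary \ref{cor:Frechet} holds for all lower semicontinuous functions on $L^1$.
On $\ell^r$ with $1<r<\infty$ it holds for the convex ones but not in general.
For instance, on $\ell^2$ the function
\[
f(y)=\inf_{k\in\N}\|(y+e_k)^+\|
\]
is lower semicontinuous because $f(y)\le f(z)+p(z-y)$.
It satisfies $f\ge q$ and $f(-e_k)=0$, so $f^*=0$ on $B$, and yet $f(0)=1$.
Up to a reflection, this is the space of \cite[Example 5.1]{FZ25}.
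On $c_0$ the duality fails even for convex functions.
The indicator function of $\{y:y_k\le1\text{ for all }k\}$ has the linear conjugate $\psi\mapsto\sum_k\psi_k$, whose derivative $(1,1,\dots)$ is not in $c_0$.
\end{example}

We finally return to the cumulant-generating functions studied in \cite[Section 5]{FZ25}.

\begin{example}
Let $\mu$ be a probability measure and $\mathcal K\subseteq L^1(\mu)$ a vector space of functions with mean zero.
In \cite{FZ25}, $\mathcal K$ consists of the continuous linear functionals on a locally convex space.
All integrals below are taken with respect to $\mu$.
Let $\mathcal M$ be the closure of $\mathcal K$ under convergence in measure, and equip $X=\mathcal M\cap L^1(\mu)$ with $p(T)=\int T^-$, so that $q(T)=\int T^+$.
Put $V(T)=\ln\int e^T$ on $\mathcal K$ and $V=\infty$ elsewhere on $\mathcal M$.
Let $\overline W$ be the lower semicontinuous hull of $V$ for convergence in measure, and let $W$ be its restriction to $X$.
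These functions are convex.

It is shown in \cite{FZ25} that $W^*$ is right Gâteaux differentiable at $\phi$ if it is bounded above on the part of $\phi+K$ near $\phi$ in $X_s^*$.
That hypothesis implies (i) below, so we obtain a stronger conclusion from a condition that is also necessary.

\begin{theorem}
For $\phi\in K$, the following are equivalent:
\begin{enumerate}[(i)]
\item For every $\psi\in K$ there is a $t>0$ with $W^*(\phi+t\psi)<\infty$.
\item $W-\phi$ is coercive and well-posed at some $T_*\in X$.
\item $W^*$ is right Fréchet differentiable at $\phi$.
\end{enumerate}
In this case $DW^*(\phi)=T_*$.
\end{theorem}
\begin{proof}
Theorem \ref{thm:Frechet} gives $(ii)\implies(iii)$ and the formula for the derivative, and $(iii)\implies(i)$ is immediate.
Before proving $(i)\implies(ii)$, we verify the following facts, which are stated in \cite{FZ25}:
\begin{equation}
\label{eq:Domain}
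\overline W(T)<\infty\quad\implies\quad T\in X,\quad \int T\ge0,\quad \overline W(T)=\ln\int e^T\ge0 .
\end{equation}
Take $T_n\in\mathcal K$ with $T_n\to T$ in measure and $V(T_n)\to\overline W(T)$, all $V(T_n)$ being finite.
Then $(T_n^+)$ is uniformly integrable, so the theorems of Fatou and Vitali give
$\int T^-\le\liminf\int T_n^-=\lim\int T_n^+=\int T^+<\infty$.
By Jensen's inequality and Fatou's lemma, $0\le\ln\int e^T\le\overline W(T)$.
For $0<s<1$ the sequence $(e^{sT_n})$ is uniformly integrable, whence $\overline W(sT)\le\ln\int e^{sT}\le s\ln\int e^T$.
Letting $s\nearrow1$ proves \eqref{eq:Domain}.

Assume (i), which says that $g=W-\phi$ is weakly coercive.
Any $\chi\in X_s^*$ is given by integration against some $\rho\in L^\infty(\mu)$.
The function $\rho+\|\rho\|_\infty\ge0$ defines an element of $K$ that dominates $\chi$ on $\dom W$ by \eqref{eq:Domain}.
Hence $\chi(T)/(1+h(T))$ is bounded above on $\dom W$.
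The uniform boundedness principle gives $\|T\|_s\le C(1+h(T))$ for some $C$.
So $g$ is coercive, and both $\|\cdot\|_{L^1}$ and $W=g+\phi$ are bounded on $S_1$.
From now on, minimising sequences are taken in $S_1$.

For $T\in\dom W$, the function $u_T=\exp[(T-W(T))/2]$ is a unit vector in $L^2(\mu)$.
If $T,T'\in S_\epsilon$, then
\[
m\le g\Big(\frac{T+T'}2\Big)=\frac{g(T)+g(T')}2+\ln\int u_Tu_{T'}\le m+\epsilon+\ln\int u_Tu_{T'} ,
\]
and so $\|u_T-u_{T'}\|_{L^2}^2\le2(1-e^{-\epsilon})$.
Consequently, there is a single $u\in L^2(\mu)$ such that $u_{T_n}\to u$ for every minimising sequence $(T_n)$.
Since $\ln u_{T_n}$ is bounded in $L^1(\mu)$, Fatou's lemma shows that $\ln u\in L^1(\mu)$.
In particular, $T_n-W(T_n)\to2\ln u$ in measure.
Set
\[
c=\lim_{\epsilon\searrow0}\,\sup_{S_\epsilon}W,\qquad T_*=c+2\ln u .
\]
Every minimising sequence has $\limsup W(T_n)\le c$, so $(T_n-T_*)^+\to0$ in measure.
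These functions are dominated by $T_n^++|T_*|$, which is uniformly integrable because $\int e^{T_n}$ is bounded.
Hence $\int(T_n-T_*)^+\to0$.

It remains to show that $T_*$ lies in $X$ and is a minimiser.
Choose a minimising sequence with $W(T_n)\to c$.
Then $T_n\to T_*$ in measure, so $T_*\in\mathcal M$ and $\overline W(T_*)\le c$, and thus $T_*\in X$.
Since $q(T_n-T_*)\to0$, we have $\limsup\phi(T_n)\le\phi(T_*)$.
Therefore
\[
m=\lim_{n\to\infty}[W(T_n)-\phi(T_n)]\ge c-\phi(T_*)\ge g(T_*) . \qedhere
\]
\end{proof}
\end{example}

\end{document}
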